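\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\WW{\mathcal W}
\def\HH{\mathcal H}
\def\VV{\mathcal V}
\def\BB{\mathbb B_K}
\def\eps{\varepsilon}
\def\dd{\,\mathrm d}
\def\delt{\partial_t}
\def\delx{\partial_x}
\def\delv{\partial_v}
\def\delz{\partial_z}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\LARGE Magnetic control of a Vlasov-Poisson plasma}\\[3mm]
{\Large An elementary existence proof for compactly supported data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
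We study the three dimensional Vlasov-Poisson system on a finite time interval, with an initial datum in $C^2_c(\RR^6)$ and an external magnetic field from a closed ball of $L^2(0,T;W^{2,\beta})\cap L^2(0,T;H^1)$, $3<\beta<\infty$. P.~Knopf proved that each such field has a unique strong solution and that a tracking type cost functional attains its minimum on the ball. We give a short proof of these results, including his regularity and stability estimates. The main step bounds the time integral of the electric field along a trajectory by differentiating a regularized distance between two particles twice. It uses neither the energy nor the Pfaffelmoser-Schaeffer estimate nor compensated integrability. Since it holds for linear Vlasov equations, the usual iteration converges on the whole time interval, and no local existence theorem or continuation criterion is needed.\\

\textit{Keywords}: Vlasov-Poisson equation, external magnetic field, velocity support, optimal control.
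\end{abstract}

\section{Introduction}

The phase space density $f=f(t,x,v)$ of a collisionless electrostatic plasma in three dimensions obeys the Vlasov-Poisson system
\begin{equation}\label{VP}
\delt f+v\cdot\delx f+E_f\cdot\delv f=0,\qquad
E_f(t,x)=\iint\frac{x-y}{|x-y|^3}\,f(t,y,w)\dd w\dd y .
\end{equation}
The electric field is $E_f=-\delx\psi_f$, where $\psi_f=|\cdot|^{-1}*\rho_f$ is the potential of the charge density $\rho_f=\int f\dd v$. Local classical solutions go back to R.~Kurth \cite{kurth}, and J.~Batt \cite{batt} showed that they persist while the velocities on their support stay bounded. Bounding these velocities is the main difficulty of the global theory. It was overcome by K.~Pfaffelmoser \cite{pfaffelmoser}, whose argument was shortened by J.~Schaeffer \cite{schaeffer}, and through velocity moments by P.-L.~Lions and B.~Perthame \cite{lp91}. G.~Rein's survey \cite{rein} presents both methods.

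P.~Knopf \cite{knopf} introduced an external magnetic field $B=B(t,x)$ as a control:
\begin{equation}\label{VPC}
\delt f+v\cdot\delx f+(E_f+v\times B)\cdot\delv f=0,\qquad f|_{t=0}=\mathring f\in C^2_c(\RR^6).
\end{equation}
His admissible fields form a closed ball $\BB$ in $L^2(0,T;W^{2,\beta})\cap L^2(0,T;H^1)$ with $3<\beta<\infty$. He proved that every $B\in\BB$ has a unique strong solution $f_B$ on $[0,T]$ \cite[Thm.\,12]{knopf} and that, for a target $f_d\in C^2_c(\RR^6)$ and $\lambda\ge0$, the problem
\begin{equation}\label{OP}
\text{Minimize}\quad J(B)=\frac12\|f_B(T)-f_d\|_{L^2}^2+\frac\lambda2\|D_xB\|_{L^2}^2\quad\text{s.t.}\quad B\in\BB
\end{equation}
has a solution \cite[Thm.\,16]{knopf}. To this end he carries the local theory, the continuation criterion and the Pfaffelmoser-Schaeffer argument over to smooth magnetic fields, and then approximates $B$.

The shortest route to the velocity bound with a magnetic field that we know of is due to J.~Wu \cite[Thm.\,1.3\,(i)]{wu}; see also Z.~Wang \cite{wang-density} for the underlying density estimate when $B=0$. Wu combines the energy bound with D.~Serre's compensated integrability inequality \cite{serre} to obtain $\rho_f\in L^2_{t,x}$, which allows him to continue local solutions. Serre's inequality in turn rests on optimal transport and the Monge-Amp\`ere equation.

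The proof given here needs none of these tools. It has three parts:
\begin{itemize}
\item Suppose that on a time interval of length $\delta$ the speeds of all particles, and the total variations of their velocities, are at most $A$. We show that the time integral of $|E_f|$ along any curve with the same two bounds is at most $C\sqrt\delta\,A$, where $C$ depends only on $\|\mathring f\|_{L^1}$ and $\|\mathring f\|_{L^\infty}$ (Lemma \ref{KEY}).
\item By the Cauchy-Schwarz inequality the magnetic force obeys a bound of the same form. Hence $A$ at most doubles in a fixed time. This argument does not require the particles to move in their own field, so it applies to the linear iterates for \eqref{VPC} on all of $[0,T]$ (Lemma \ref{SUPP}).
\item One comparison of iterates gives both their convergence and the continuous dependence on $B$. One $L^2$-estimate gives both uniqueness and the compactness that solves \eqref{OP}.
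\end{itemize}
Knopf's two theorems are Theorems \ref{GWS} and \ref{EXOC} below. We also recover his statements on classical solutions, continuity and compactness \cite[Thm.\,7, Cor.\,14, Prop.\,15]{knopf}.

Several ideas are borrowed. That a fast particle spends little time near a given one is the principle of \cite{pfaffelmoser,schaeffer}, and the time integral of the field along characteristics is also the central quantity for C.~Pallard \cite{pallard}. Differentiating the regularized distance amounts to using, in a moving frame, the multiplier from the moment lemma of Lions and Perthame \cite{lp92}; moment lemmas were applied to Vlasov systems in \cite{gjp}. Closest to Lemma \ref{KEY} is the passage lemma of Wang \cite[Lem.\,2.4, Rem.\,2.1]{wang-support}. It controls close encounters by the variation of the relative velocity, with a logarithmic loss, and serves to study the large time behaviour of solutions already known to be global. E.~Katriadakis \cite[Sect.\,9]{katriadakis} likewise counts passages by the accumulated acceleration. Our contribution is the bound that is linear in $A$ and closes by itself, together with its use on the iterates. The iteration and the logarithmic gradient estimate are classical \cite{batt,rein}. The H\"older comparison, the $L^2$-proof of uniqueness and the final minimization follow the ideas of \cite{knopf}, but no result of that paper is used.

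\section{Notation and preliminaries}

We fix $T>0$, $K>0$, $3<\beta<\infty$ and $\mathring f\in C^2_c(\RR^6)$, and we put $\gamma:=1-3/\beta$. No sign condition on $\mathring f$ is needed. We write $z=(x,v)$ and $U_r:=\{z\in\RR^6:|z|<r\}$. The $L^p$-norm is denoted by $\|\cdot\|_p$, and $C^k_b$ is the space of functions with bounded continuous derivatives up to order $k$. Unless stated otherwise, $C$ denotes constants that depend only on $\mathring f$, $T$, $K$ and $\beta$.

Apart from textbook facts on ordinary differential equations and functional analysis, we use the following results from \cite[Sect.\,7.7, Thm.\,9.9, Lem.\,4.4]{gt}. Morrey's inequality provides $\kappa=\kappa(\beta)$ with
\begin{equation}\label{MOR}
\|u\|_{C^{1,\gamma}(\RR^3)}\le\kappa\,\|u\|_{W^{2,\beta}(\RR^3)} .
\end{equation}
If $\rho$ is supported in a ball $\Omega\subset\RR^3$ and $\psi=|\cdot|^{-1}*\rho$, the inequalities of Calder\'on-Zygmund and Schauder state that
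\begin{equation}\label{CZ}
\|D^2\psi\|_{L^\beta(\Omega)}\le C(\beta)\|\rho\|_\beta,\qquad
\|D^2\psi\|_{C^{0,\gamma}(\Omega)}\le C(\gamma,\Omega)\|\rho\|_{C^{0,\gamma}(\RR^3)} .
\end{equation}
The second one enters only in the supplementary Corollary \ref{GCS}. The next lemma collects standard bounds for the electric field.

\begin{lem}\label{POT}
Let $g\in L^\infty(\RR^6)$ vanish outside $U_r$ and let $0<d\le1$. With constants depending only on $r$ and $\beta$, the following holds:
\begin{itemize}
\item[\textnormal{(a)}] $\|E_g\|_\infty\le C\|g\|_\infty$ and $\|E_g\|_{L^2(\{|x|<r\})}\le C\|g\|_2$.
\item[\textnormal{(b)}] $|E_g(x)-E_g(x')|\le C\|g\|_\infty\,d\,(1-\ln d)$ whenever $|x-x'|\le d$.
\item[\textnormal{(c)}] If $g$ is smooth, then $\|E_g\|_{C^{1,\gamma}}+\|D^2E_g\|_{L^\beta(\{|x|<r\})}\le C\|g\|_{C^1_b}$ and
\begin{equation}\label{LOG}
\|DE_g\|_\infty\le C(1-\ln d)\big(\|g\|_\infty+d\,\|\delz g\|_\infty\big).
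\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
\textit{Item} (a): The density $\rho_g$ vanishes for $|x|\ge r$ and satisfies $\|\rho_g\|_p\le C\|g\|_p$ for $p=2,\infty$. The kernel is locally integrable and bounded away from the origin. This gives the first bound and, by Young's inequality, the second.

\textit{Item} (b): The region $|x-y|\le2d$ contributes at most $Cd\|\rho_g\|_\infty$ to each of $E_g(x)$ and $E_g(x')$. Elsewhere the two kernels differ by at most $Cd|x-y|^{-3}$. The integral of this function over $\{|y|<r,\ |x-y|>2d\}$ is at most $Cd(1-\ln d)$.

\textit{Item} (c): As $\partial_{x_i}E_g=E_{\partial_{x_i}g}$, the first assertion follows from (a), (b) and the Calder\'on-Zygmund inequality. For \eqref{LOG}, apply (b) to $g$ and to $\partial_{x_i}g$ in
\[
|\partial_{x_i}E_g(x)|\le\frac{|E_g(x+de_i)-E_g(x)|}{d}+\sup_{0\le s\le d}|\partial_{x_i}E_g(x+se_i)-\partial_{x_i}E_g(x)|.\qedhere
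\]
\end{proof}

\section{Admissible fields and their states}

\subsection{The admissible fields}

Let $\WW:=L^2(0,T;W^{2,\beta}(\RR^3;\RR^3))$ and $\HH:=L^2(0,T;H^1(\RR^3;\RR^3))$. We equip $\VV:=\WW\cap\HH$ with the norm $\|\cdot\|_\WW+\|\cdot\|_\HH$. It can be identified with a closed subspace of $\WW\times\HH$ and is therefore reflexive.

\begin{defn}
The \textbf{admissible fields} are the elements of
\[
\BB:=\{B\in\VV:\|B\|_\VV\le K\}.
\]
We also put $\WW_K:=\{B\in\WW:\|B\|_\WW\le K\}$, so that $\BB\subset\WW_K$.
\end{defn}

Until Section 5 we work with the larger set $\WW_K$.

\subsection{The electric field along a curve}

Let $F,G\colon[0,T]\times\RR^3\to\RR^3$ be smooth and bounded. The vector field $a:=(v,\,F+v\times G)$ grows at most linearly and is divergence free in $z$. Thus its flow $Z=(X,V)(s,t,z)$, with $Z(t,t,z)=z$, exists for all $s,t\in[0,T]$, is smooth and preserves Lebesgue measure. For $\mathring g\in C_c^\infty(\RR^6)$, the linear problem
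\begin{equation}\label{LIN}
\delt g+a\cdot\delz g=0,\qquad g(0)=\mathring g
\end{equation}
has the smooth, compactly supported solution $g(t,z)=\mathring g(Z(0,t,z))$, and $\|g(t)\|_p=\|\mathring g\|_p$. For any smooth, compactly supported $h$, integration along the flow gives
\begin{equation}\label{TR}
\|h(t)\|_p\le\|h(0)\|_p+\int_0^t\|(\delt h+a\cdot\delz h)(s)\|_p\dd s,\qquad 1\le p\le\infty .
\end{equation}

The following lemma is the core of the paper. For $A>0$ we call a $C^2$-curve $\xi$ in $\RR^3$ \textit{$A$-tame} on an interval $I$ if
\[
\sup_I|\dot\xi|\le A\quad\text{and}\quad\int_I|\ddot\xi|\dd\tau\le A .
\]

\begin{lem}\label{KEY}
Let $g$ solve \eqref{LIN} and let $I\subset[0,T]$ be a compact interval of length $\delta>0$. Suppose that the curves $X(\cdot,0,z)$, $z\in\supp\mathring g$, are $A$-tame on $I$. Then every $A$-tame curve $\xi$ on $I$ satisfies
\[
\int_I\big|E_g(\tau,\xi(\tau))\big|\dd\tau\le468\,M\sqrt\delta\,A,\qquad\text{where }M:=\|\mathring g\|_1+\|\mathring g\|_\infty .
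\]
\end{lem}

\begin{proof}
\textit{Step 1 - One particle:} Let $r>0$ and $z\in\supp\mathring g$. Put $y:=X(\cdot,0,z)-\xi$ and $\phi:=(r^2+|y|^2)^{1/2}$. Then $|\dot\phi|\le|\dot y|\le2A$ and
\[
\ddot\phi=\frac{|\dot y|^2}{\phi}-\frac{(y\cdot\dot y)^2}{\phi^3}+\frac{y\cdot\ddot y}{\phi}\;\ge\;\frac{r^2|\dot y|^2}{\phi^3}-|\ddot y| .
\]
Integration yields $\int_Ir^2|\dot y|^2\phi^{-3}\dd\tau\le6A$. Since $\phi^3\le3r^3$ where $|y|\le r$, we obtain for every $u>0$
\begin{equation}\label{PASS}
\big|\{\tau\in I:\ |y(\tau)|\le r,\ |\dot y(\tau)|>u\}\big|\le\frac{18Ar}{u^2}.
\end{equation}
For $u=2A$ this set is empty.

\textit{Step 2 - The charge near the curve:} Let
\[
m(r):=\int_I\iint_{|x-\xi(\tau)|\le r}|g(\tau,x,v)|\dd v\dd x\dd\tau .
\]
The region $|v-\dot\xi(\tau)|\le u$ contributes at most $(4\pi/3)^2\|\mathring g\|_\infty\delta r^3u^3\le18\|\mathring g\|_\infty\delta r^3u^3$. In the remaining region we substitute $(x,v)=Z(\tau,0,z)$ and integrate in $\tau$ first. By \eqref{PASS} it contributes at most $18\|\mathring g\|_1Ar/u^2$, and nothing if $u=2A$. The choices $u=2A$ and $u=(A/(\delta r^2))^{1/5}$ therefore give
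\[
m(r)\le144M\,\delta A^3r^3\qquad\text{and}\qquad m(r)\le18M\,\delta^{2/5}A^{3/5}r^{9/5}.
\]

\textit{Step 3 - Integration over the radius:} We write $|x-\xi|^{-2}=2\int_{|x-\xi|}^\infty r^{-3}\dd r$. Using the first bound for $r<r_*$ and the second for $r>r_*$, we find
\[
\int_I|E_g(\tau,\xi(\tau))|\dd\tau\le2\int_0^\infty\frac{m(r)}{r^3}\dd r
\le288M\,\delta A^3r_*+180M\,\delta^{2/5}A^{3/5}r_*^{-1/5}.
\]
The assertion follows with $r_*=\delta^{-1/2}A^{-2}$.
\end{proof}

\subsection{The iteration on the whole time interval}

Fix $R_0\ge1$ with $\supp\mathring f\subset U_{R_0}$. Mollification provides $\mathring f_n\in C_c^\infty(U_{R_0})$ that converge to $\mathring f$ in $C^2_b$ and whose $C^2_b$- and $L^p$-norms do not exceed those of $\mathring f$. Given $B\in\WW_K$, we choose by density fields $B_n\in C_c^\infty(]0,T[\times\RR^3;\RR^3)$ with $B_n\to B$ in $\WW$ and $\|B_n\|_\WW\le2K$. We put $f_0:=0$ and define $f_n$ for $n\ge1$ by
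\begin{equation}\label{IT}
\delt f_n+a_n\cdot\delz f_n=0,\quad f_n(0)=\mathring f_n,\qquad a_n:=\big(v,\,E_{f_{n-1}}+v\times B_n\big).
\end{equation}
If $f_{n-1}$ is smooth and compactly supported in $[0,T]\times\RR^6$, then $E_{f_{n-1}}$ is smooth and bounded. By induction, \eqref{IT} is thus always of the form \eqref{LIN}. We call $(f_n)$ an \textit{iteration sequence} for $B$ and denote the flow of $a_n$ by $Z_n=(X_n,V_n)$.

\begin{lem}\label{SUPP}
There is $R>1$, depending only on $\mathring f$, $T$, $K$ and $\beta$, such that every iteration sequence for a field in $\WW_K$ satisfies $\supp f_n(t)\subset\overline U_{R-1}$ for all $n$ and all $t\in[0,T]$.
\end{lem}

\begin{proof}
For $N\in\NN$ let
\[
Q(t):=R_0+\sup\Big\{\int_0^t|\dot V_n(\tau,0,z)|\dd\tau\ :\ 1\le n\le N,\ z\in\supp\mathring f_n\Big\},
\]
with $\sup\emptyset:=0$. This is finite, as it involves finitely many smooth flows on compact sets. Let $0\le s<t\le T$. All curves $X_n(\cdot,0,z)$ with $1\le n\le N$ and $z\in\supp\mathring f_n$ are $Q(t)$-tame on $[s,t]$, and along them
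\[
|\dot V_n(\tau)|\le|E_{f_{n-1}}(\tau,X_n(\tau))|+Q(t)\|B_n(\tau)\|_\infty,\qquad\tau\in[s,t].
\]
The first term vanishes if $n=1$. Otherwise we integrate it by Lemma \ref{KEY} with $g=f_{n-1}$ and $\xi=X_n(\cdot,0,z)$. For the second term we use \eqref{MOR} and the Cauchy-Schwarz inequality. The result is
\[
Q(t)\le Q(s)+\Lambda\sqrt{t-s}\;Q(t),\qquad\Lambda:=468\big(\|\mathring f\|_1+\|\mathring f\|_\infty\big)+2\kappa K .
\]
Hence $Q(t)\le2Q(s)$ whenever $t-s\le1/(4\Lambda^2)$. It follows that
\[
Q(T)\le P:=2^{\lceil4\Lambda^2T\rceil}R_0,
\]
independently of $N$. So $|V_n|\le P$ and $|X_n|\le R_0+TP$ along all characteristics that start in $\supp\mathring f_n$, and we may take $R:=(3+T)P$.
\end{proof}

\begin{com}
This radius grows exponentially with $T$. For $B=0$ and $\mathring f\ge0$ far better bounds are known \cite{wang-support}, but the results of \cite{knopf} assert and require no rate.
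\end{com}

With the supports under control, the derivatives can be bounded in the usual way. We abbreviate $b_n(t):=1+\|B_n(t)\|_{W^{2,\beta}}$ and note that $\|b_n\|_{L^2(0,T)}\le C$.

\begin{lem}\label{BND}
Every iteration sequence for a field in $\WW_K$ satisfies, for $n\ge1$ and $t\in[0,T]$,
\[
\|f_n(t)\|_{C^1_b}\le C,\qquad\|a_n(t)\|_{C^{1,\gamma}(U_R)}\le Cb_n(t),\qquad\|D_z^2f_n(t)\|_\beta\le C .
\]
\end{lem}

\begin{proof}
Let $\ell_n(t):=\ln(e+\|\delz f_n(t)\|_\infty)$. Since $\|f_n(t)\|_\infty\le\|\mathring f\|_\infty$, inequality \eqref{LOG} with $d=e^{-\ell_n(t)}$ shows that $\|D_xE_{f_n}(t)\|_\infty\le C\ell_n(t)$. Hence $|D_za_n|\le C(b_n+\ell_{n-1})$ on $U_R$. Along a characteristic, $q=\delz f_n$ satisfies $\dot q=-(D_za_n)^\top q$, and the characteristics with $q\ne0$ stay in $U_R$. Applying Gronwall's lemma and taking logarithms, we obtain
\[
\ell_n(t)\le C_1+C_1\int_0^t\ell_{n-1}(s)\dd s
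\]
with $C_1=C_1(\mathring f,T,K,\beta)\ge1$. As $\ell_0=1$, induction gives $\ell_n(t)\le C_1e^{C_1t}$. This is the first bound.

Lemma \ref{POT}\,(c) and \eqref{MOR} now give the second bound and also $\|D_z^2a_n(t)\|_{L^\beta(U_R)}\le Cb_n(t)$. Differentiating \eqref{IT} twice in $z$, we get
\[
(\delt+a_n\cdot\delz)\,\partial_i\partial_jf_n=-\partial_ia_n\cdot\delz\partial_jf_n-\partial_ja_n\cdot\delz\partial_if_n-\partial_i\partial_ja_n\cdot\delz f_n .
\]
Thus \eqref{TR} yields $\|D_z^2f_n(t)\|_\beta\le C+C\int_0^tb_n(s)\big(1+\|D_z^2f_n(s)\|_\beta\big)\dd s$, and Gronwall's lemma gives the third bound.
\end{proof}

The next lemma serves two purposes. For $B=H$ it shows that an iteration sequence converges, and for $B\ne H$ it compares the limits.

\begin{lem}\label{CMP}
Let $(f_n)$ and $(\tilde f_n)$ be iteration sequences for $B\in\WW_K$ and $H\in\WW_K$. Then
\begin{align*}
\limsup_{n,m\to\infty}\|f_n-\tilde f_m\|_{C([0,T];C_b)}&\le C\|B-H\|_\WW,\\
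\limsup_{n,m\to\infty}\|\delz f_n-\delz\tilde f_m\|_{C([0,T];C_b)}&\le C\|B-H\|_\WW^\gamma .
\end{align*}
\end{lem}

\begin{proof}
Let $H_m$, $\tilde a_m$ and $\tilde b_m$ belong to the second sequence, and put
\[
d_{n,m}(t):=\sup_{s\le t}\|f_n(s)-\tilde f_m(s)\|_\infty,\qquad
\eta_{n,m}:=\|\mathring f_n-\mathring f_m\|_{C^1_b}+\|B_n-H_m\|_\WW .
\]
Both quantities are bounded by $C$, and $\eta_{n,m}\to\|B-H\|_\WW$ as $n,m\to\infty$.

\textit{Step 1 - The functions:} Lemma \ref{POT}\,(a) and \eqref{MOR} imply
\begin{equation}\label{DA}
\int_0^t\|a_n-\tilde a_m\|_{L^\infty(U_R)}\dd s\le C\eta_{n,m}+C\int_0^td_{n-1,m-1}(s)\dd s .
\end{equation}
Moreover, $(\delt+a_n\cdot\delz)(f_n-\tilde f_m)=(\tilde a_m-a_n)\cdot\delz\tilde f_m$. By \eqref{TR} and Lemma \ref{BND}, the right-hand side of \eqref{DA}, with a larger $C$, therefore also bounds $d_{n,m}(t)$. By Fatou's lemma, the bounded nondecreasing function $D:=\limsup_{n,m\to\infty}d_{n,m}$ satisfies
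\[
D(t)\le C\|B-H\|_\WW+C\int_0^tD(s)\dd s .
\]
Gronwall's lemma gives the first assertion.

\textit{Step 2 - The gradients:} Fix $n,m\ge1$ and put $\eps:=\eta_{n,m}+d_{n-1,m-1}(T)\le C$. We may assume $\eps>0$, since otherwise $f_n=\tilde f_m$. Fix $\chi\in C_c^\infty(U_R)$ with $\chi=1$ on $\overline U_{R-1}$. By Lemma \ref{SUPP}, the equations for $f_n$ and $\tilde f_m$ remain valid with the vector fields $c:=\chi a_n$ and $\tilde c:=\chi\tilde a_m$. The $C^{1,\gamma}(\RR^6)$-norms of these fields are at most $Cb$, where $b:=b_n+\tilde b_m$. From \eqref{DA}, \eqref{MOR} and \eqref{LOG} with $g=f_{n-1}-\tilde f_{m-1}$ and $d=\min\{1,\eps\}$ we get
\[
\int_0^T\|c-\tilde c\|_\infty\dd s\le C\eps,\qquad\int_0^T\|D_zc-D_z\tilde c\|_\infty\dd s\le C\eps^\gamma .
\]
Given $(t,z)$, let $Y$ and $\tilde Y$ be the integral curves of $c$ and $\tilde c$ with $Y(t)=\tilde Y(t)=z$. Gronwall's lemma shows that $|Y-\tilde Y|\le C\eps$ on $[0,t]$. The bounded functions $q(s):=\delz f_n(s,Y(s))$ and $\tilde q(s):=\delz\tilde f_m(s,\tilde Y(s))$ solve $\dot q=-D_zc(s,Y)^\top q$ and the corresponding equation with tildes. Consequently
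\[
\Big|\frac{\mathrm d}{\mathrm ds}(q-\tilde q)\Big|\le Cb\,|q-\tilde q|+Cb\,\eps^\gamma+C\|D_zc-D_z\tilde c\|_\infty .
\]
In addition $|q(0)-\tilde q(0)|\le C\eps$, because the initial data are bounded in $C^2_b$. Gronwall's lemma now gives $|\delz f_n(t,z)-\delz\tilde f_m(t,z)|\le C\eps^\gamma$. By Step 1, $\limsup_{n,m\to\infty}\eps\le C\|B-H\|_\WW$, which proves the second assertion.
\end{proof}

\subsection{Existence and uniqueness of strong solutions}

\begin{defn}\label{STR}
Let $B\in\WW$. A \textbf{strong solution} of \eqref{VPC} is a bounded function $f\in W^{1,2}(0,T;L^2(\RR^6))\cap L^2(0,T;H^1(\RR^6))$ that vanishes outside $[0,T]\times U_r$ for some $r>0$ and satisfies the equation and the initial condition almost everywhere.
\end{defn}

\begin{com}
Knopf \cite[Def.\,10]{knopf} prescribes the radius $r$ and requires bounds in $W^{1,2}(0,T;L^p)\cap L^2(0,T;W^{1,p})$ for all $1\le p\le\infty$. His class is contained in ours, and by (a) and (b) below our solution meets his requirements. Thus the next theorem contains both his existence and his uniqueness statement.
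\end{com}

\begin{thm}\label{GWS}
Let $\mathring f\in C^2_c(\RR^6)$. For every $B\in\WW_K$, and in particular for every $B\in\BB$, problem \eqref{VPC} has exactly one strong solution $f$ on $[0,T]$. With constants $R$ and $C$ depending only on $\mathring f$, $T$, $K$ and $\beta$, the following holds:
\begin{itemize}
\item[\textnormal{(a)}] $f\in W^{1,2}(0,T;C_b)\cap C([0,T];C^1_b)\cap L^\infty(0,T;W^{2,\beta})$, and its norm in each of these spaces is at most $C$.
\item[\textnormal{(b)}] $f(0)=\mathring f$ everywhere. For all $t\in[0,T]$ and $1\le p\le\infty$ we have $\supp f(t)\subset U_R$ and $\|f(t)\|_p=\|\mathring f\|_p$. If $\mathring f\ge0$, then $f\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
\textit{Step 1 - Existence:} Let $(f_n)$ be an iteration sequence for $B$. By Lemma \ref{CMP} with $\tilde f_n=f_n$, it converges in $C([0,T];C^1_b)$ to some $f$. Item (b) follows from Lemma \ref{SUPP} and the corresponding properties of $f_n$.

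By Lemma \ref{POT}\,(a) and \eqref{MOR}, $a_n$ converges to $a:=(v,E_f+v\times B)$ in $L^2(0,T;C_b(U_R))$. Hence
\[
\delt f_n=-a_n\cdot\delz f_n\to-a\cdot\delz f\quad\text{in }L^2(0,T;C_b).
\]
So $f$ lies in $W^{1,2}(0,T;C_b)$ and solves \eqref{VPC}. Lemma \ref{BND} gives the first two bounds in (a) and, by weak compactness, $\|f(t)\|_{W^{2,\beta}}\le C$ for every $t$. The map $t\mapsto f(t)$ is then weakly continuous, and hence measurable, with values in the separable space $W^{2,\beta}$. This proves (a).

\textit{Step 2 - Uniqueness:} Let $g$ be a strong solution for a field $H\in\WW$. The difference $h:=g-f$ satisfies
\[
\delt h+v\cdot\delx h+(E_g+v\times H)\cdot\delv h=-\big(E_h+v\times(H-B)\big)\cdot\delv f .
\]
We multiply by $2h$ and integrate. For almost every $t$, the function $h(t)^2$ lies in $W^{1,1}$ and has compact support. Thus the second term on the left vanishes upon integration in $x$, and the third upon integration in $v$. Since $\delv f$ is bounded, Lemma \ref{POT}\,(a) yields
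\begin{equation}\label{L2}
\|h(t)\|_2^2\le C\int_0^t\|h(s)\|_2^2\dd s-2\int_0^t\!\!\int h\,\big(v\times(H-B)\big)\cdot\delv f\dd z\dd s,
\end{equation}
where $C$ also depends on the radius of the support of $g$. If $H=B$, Gronwall's lemma gives $h=0$.
\end{proof}

\begin{defn}
The solution from Theorem \ref{GWS} is denoted by $f_B$. As in \cite{knopf}, the map $B\mapsto f_B$ is called the \textbf{field-state operator}.
\end{defn}

Classical solutions, which are the starting point in \cite{knopf}, now come as a by-product. We will not use them later.

\begin{cor}\label{GCS}
If $B\in\WW_K\cap C([0,T];C^1_b)$, then $f_B\in C^1([0,T]\times\RR^6)$, and $f_B$ is the only classical solution with bounded support. If moreover $B\in C([0,T];C^2_b)$, then $f_B\in C([0,T];C^2_b)$.
\end{cor}

\begin{proof}
The first assertion holds because $\delt f_B=-a\cdot\delz f_B$ is continuous and classical solutions with bounded support are strong solutions.

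For the second, repeat the Gronwall estimates in Step 2 of the proof of Lemma \ref{CMP} with $\tilde f_m=f_n$, $\tilde c=c$ and end points $Y(t)$, $\tilde Y(t)$ at a distance $\eps\le1$. This bounds $f_n(t)$, and hence $f_B(t)$, in $C^{1,\gamma}$ uniformly in $t$. By \eqref{CZ}, $E_{f_B}(t)$ is bounded in $C^{2,\gamma}(\{|x|<R\})$. It is continuous in $t$ with values in $C_b$, and so by the Arzel\`a-Ascoli theorem also with values in $C^2_b(\{|x|<R\})$. Thus $\chi a\in C([0,T];C^2_b)$, and the flow $Y$ of this field has jointly continuous $z$-derivatives up to order two. The claim follows from $f_B(t,z)=\mathring f(Y(0,t,z))$ and the compactness of the support.
\end{proof}

\section{Continuity and compactness with respect to the field}

The quantitative dependence on the field is already contained in Lemma \ref{CMP}.

\begin{cor}\label{WLIP}
For all $B,H\in\WW_K$,
\begin{align*}
\|f_B-f_H\|_{C([0,T];C_b)}&\le C\|B-H\|_\WW,\\
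\|\delz f_B-\delz f_H\|_{C([0,T];C_b)}&\le C\|B-H\|_\WW^\gamma,\\
\|\delt f_B-\delt f_H\|_{L^2(0,T;C_b)}&\le C\|B-H\|_\WW^\gamma .
\end{align*}
\end{cor}

\begin{proof}
The first two inequalities are Lemma \ref{CMP}, since the iteration sequences converge to $f_B$ and $f_H$. The third follows from them, Lemma \ref{POT}\,(a), \eqref{MOR}, the bound $\|B-H\|_\WW\le2K$ and the identity
\begin{align*}
\delt(f_H-f_B)={}&(v,\,E_{f_H}+v\times H)\cdot\delz(f_B-f_H)\\
&+\big(E_{f_B-f_H}+v\times(B-H)\big)\cdot\delv f_B .\qedhere
\end{align*}
\end{proof}

For the control problem we must also handle weakly convergent fields. Here inequality \eqref{L2} can be used again.

\begin{prop}\label{COMP}
Let $B_k,B\in\WW_K$ with $B_k\rightharpoonup B$ in $\WW$. Then $f_{B_k}\to f_B$ uniformly on $[0,T]\times\RR^6$ and in $C([0,T];L^2)$. Moreover, for $1\le p<\infty$,
\[
f_{B_k}\rightharpoonup f_B\quad\text{in}\quad W^{1,2}(0,T;L^p)\cap L^2(0,T;W^{1,p})\cap L^2(0,T;W^{2,\beta}).
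\]
\end{prop}

\begin{proof}
By Theorem \ref{GWS}, the functions $h_k:=f_{B_k}-f_B$ are supported in $[0,T]\times U_R$. They are bounded, Lipschitz continuous in $z$ and $\frac12$-H\"older continuous in $t$, all uniformly in $k$. By the Arzel\`a-Ascoli theorem, every subsequence has a further subsequence that converges uniformly to some $h$.

Along this subsequence, consider \eqref{L2} with $H=B_k$ and fixed $t$. Replacing $h_k$ by $h$ in the last integral causes an error of at most $C\|h_k-h\|_\infty$. What remains is a fixed bounded linear functional on $\WW$, evaluated at $B_k-B$, and so it tends to zero. In the limit,
\[
\|h(t)\|_2^2\le C\int_0^t\|h(s)\|_2^2\dd s,
\]
whence $h=0$. Therefore the whole sequence $(h_k)$ tends to zero uniformly and, because of the common support, in $C([0,T];L^2)$.

For $1<p<\infty$ the spaces in the last assertion are reflexive and $(h_k)$ is bounded in them, so it converges weakly to zero. The case $p=1$ follows from the case $p=2$ and the common support.
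\end{proof}

\section{The tracking type optimal control problem}

We can now solve \eqref{OP} by the direct method.

\begin{thm}\label{EXOC}
Let $\mathring f\in C^2_c(\RR^6)$, $f_d\in L^2(\RR^6)$ and $\lambda\ge0$. Then there is a field $\bar B\in\BB$ with $J(\bar B)\le J(B)$ for all $B\in\BB$.
\end{thm}

\begin{proof}
The functional $J$ is finite and nonnegative on $\BB$. Let $(B_k)\subset\BB$ be a minimizing sequence. As $\BB$ is a closed ball in the reflexive space $\VV$, a subsequence converges weakly in $\VV$, and hence in $\WW$ and in $\HH$, to some $\bar B\in\BB$. Along it, $f_{B_k}(T)\to f_{\bar B}(T)$ in $L^2(\RR^6)$ by Proposition \ref{COMP}. Also $D_xB_k\rightharpoonup D_x\bar B$ in $L^2(]0,T[\times\RR^3)$, so that $\|D_x\bar B\|_{L^2}\le\liminf_k\|D_xB_k\|_{L^2}$. Therefore
\[
J(\bar B)\le\liminf_{k\to\infty}J(B_k)=\inf_{B\in\BB}J(B).\qedhere
\]
\end{proof}

\end{document}
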